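\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp thresholds for symmetry-breaking in discrete-choice LQG mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the min-Linear Quadratic Gaussian (LQG) mean-field game, noisy agents steer toward one of several destinations while paying a penalty of strength $q$ for straying from the population mean. For two symmetric destinations on the line and a standard Gaussian initial density, Lori and Grover proved that the deadlock equilibrium is an unstable fixed point of the self-consistency map when $q$ is large. We compute this map in closed form for identical agents with scalar coefficients, in any dimension and for any number $k$ of destinations. When the destinations form a centered regular simplex and the initial law shares its symmetry, we prove that the linearized gain at deadlock is strictly increasing in $q$ and asymptotic to an explicit multiple of $q^{1/4}$. Stability is therefore lost at a single threshold. For two destinations on the line and a symmetric unimodal initial law, we determine the entire bifurcation diagram. The symmetric game has exactly one equilibrium up to the threshold and exactly three beyond it, and this supercritical pitchfork unfolds into a single cusp when the destinations are displaced. In the symmetric game with $k\ge3$, the transition is always discontinuous. Finally, for arbitrary destinations and a generic initial mean, we find all equilibria at large $q$ and show that only those expressing consensus are stable.
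\end{abstract}

\noindent\textbf{Keywords:} Mean-field games; Discrete choice; Symmetry breaking; Pitchfork and cusp bifurcations; Hopf--Cole transformation

\section{Introduction}
Honeybees looking for a nest site and robots selecting a region to explore meet the same difficulty when their options are equally good. Nothing in the environment breaks the tie, so a decision has to come from the interaction between individuals \citep{seeley,gray}. A model of collective choice should say how strong that interaction must be, and whether agreement then builds up gradually or sets in abruptly.

Static models answer these questions through a self-consistency equation for the shares of the alternatives \citep{brock}. If the agents must travel to their choice under noise while anticipating one another, the corresponding description is a mean-field game (MFG) \citep{huang,lasry}. Its equilibria solve a Hamilton--Jacobi--Bellman (HJB) equation coupled to a Fokker--Planck equation, and counting them is usually much harder than showing that there are several. In the stationary Kuramoto MFG, for example, \citet{cesaroni} proved uniqueness of the synchronized state, up to rotation, for the ergodic model with strong interaction. \citet{munoz} recently obtained it for the discounted model throughout the supercritical range, by showing that a self-consistency map is concave.

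We study the min-LQG game of \citet{salhab}, in which an agent pays for control effort, for its distance from the population mean, and for its final distance from the nearest destination. Those authors reduced the equilibrium problem to a finite-dimensional map $G$ on population shares, and observed multiple equilibria numerically when the weight $q$ of the social term is large. The closest work to ours is that of \citet{lori}, who treat two symmetric destinations on the line with a standard Gaussian initial density. Their main theorem gives $G'(1/2;q)>1$ for all sufficiently large $q$, by way of a lower bound of order $q^{1/4}$, and they deduce that at least two asymmetric equilibria then exist. Their computations indicate a single threshold and a pitchfork. They list a proof of the pitchfork, its unfolding, and the extension to more dimensions and more choices as open directions.

Finite-dimensional models suggest what to expect. With two options, deadlock typically gives way to consensus in a pitchfork \citep{gray}, while more options allow a richer set of branches \citep{franci}. \citet{lee} argued from a Landau expansion that with three or more equivalent alternatives the transition is discontinuous, unless a cubic coefficient happens to vanish. To establish such statements in a given MFG one needs the signs of derivatives of $G$ at intermediate values of $q$, which large-$q$ estimates do not provide.

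We obtain these signs from an exact formula. For identical agents with scalar coefficients, the terminal state of an optimally controlled agent is a tilted Gaussian, and $G$ can be written down without solving the Fokker--Planck equation. This leads to four results. First, suppose that the $k\ge2$ destinations form a centered regular simplex and that the initial law shares its symmetry. Then the linearized gain at deadlock increases strictly with $q$ and has an explicit asymptote, so there is exactly one threshold $q_c$ (Theorem~\ref{th:main}). Second, for any two destinations on the line and any symmetric unimodal initial law, we give the exact number of equilibria for every $q$ and prove the pitchfork and its cusp unfolding (Theorem~\ref{th:two}). Third, in the symmetric game with $k\ge3$ the cubic coefficient never vanishes, and asymmetric equilibria are already present below $q_c$ (Theorem~\ref{th:three}). Fourth, for arbitrary destinations and initial laws, under a regularity condition that holds for a generic initial mean, we list all equilibria at large $q$ with their numbers of unstable directions (Theorem~\ref{th:large}). As in \citet{lori}, stability always refers to iteration of $G$.

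Several of the ideas have precedents. Our formula has the form of the stationary equation of the mean-field model of \citet{dawson}, with the initial state acting as a random field. In that model, concavity of the self-consistency map comes from the GHS inequality \citep{ellis}; we use a direct calculation instead. For McKean--Vlasov equations, \citet{hu} give local pitchfork and saddle-node criteria, and \citet{alecio} counts stationary states on the line at small noise. A difficulty specific to the game is that $q$ changes the coupling, the noise level and the random field simultaneously. The argument for large $q$ follows the pattern of the purification theorem of \citet{harsanyi}; see \citet{hofbauer} for the instability of perturbed mixed equilibria in finite games.

Section~\ref{sec:model} sets up the game and computes the law of the optimal state. Section~\ref{sec:G} derives the formula for $G$, and Section~\ref{sec:lin} linearizes it at deadlock. The threshold and the bifurcations are the subject of Section~\ref{sec:stab}, and large $q$ is treated in Section~\ref{sec:large}.

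\section{The min-LQG MFG with $k$ destinations}\label{sec:model}
The state $x(t)\in\R^d$ of a representative agent obeys
\[
dx=(ax+bu)\,dt+\sigma\,dW,
\]
where $W$ is a standard Brownian motion. The initial state $x(0)$ is independent of $W$ and has a finite second moment. We write $X_0=\E x(0)$ and $\tilde x=x(0)-X_0$. Given a continuous path $X(t)$, the agent minimizes
\[
J(u)=\E\Big\{\int_0^T\Big(\frac q2|x-X|^2+\frac r2|u|^2\Big)dt+\min_{1\le j\le k}\frac C2|x(T)-y_j|^2\Big\}
\]
over progressively measurable, square-integrable controls. The destinations $y_1,\dots,y_k\in\R^d$ are distinct and $k\ge2$. The coefficients are scalars with $a\in\R$, $b\ne0$, $q\ge0$ and $r,C,\sigma,T>0$. An \emph{equilibrium} is a path $X$ that equals the mean of the optimally controlled state. An agent chooses $y_j$ if $x(T)$ lies in the set $\mathcal V_j$ of points whose nearest destination is $y_j$.

Set $\rho=r/b^2$, $\eta=1/(\rho\sigma^2)$, $\lambda=\eta C$ and $\Delta=\sqrt{a^2+q/\rho}$, and define
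\[
\psi_q(t)=\frac{\sinh\Delta t}{\sinh\Delta T},\qquad
A(q)=C+\rho(\Delta\coth\Delta T-a),\qquad
B(q)=\frac{\rho\Delta}{\sinh\Delta T},
\]
taking limits when $\Delta=0$. These are smooth in $q$, with $A>C$, $A'>0$, $B>0$ and $B'<0$. We put $A_0=A(0)$ and $B_0=B(0)$. The terminal cost equals $\frac C2|z|^2-CM(z)$ at $x(T)=z$, where
\[
M(z)=\max_j\big(y_j\cdot z-\tfrac12|y_j|^2\big).
\]
The maximum is attained by the destinations nearest to $z$.

\subsection{Law of the optimally controlled state}
\citet[Theorems 1 and 2 of the arXiv version]{salhab} show that the optimal control is unique and equals $-(b/r)\nabla V$, where the value function $V$ is obtained from the HJB equation by the Hopf--Cole transformation. Thus $e^{-\eta V}$ is the Feynman--Kac expectation of $e^{-\eta(\text{remaining state costs})}$ for the uncontrolled process, and the control adds the drift $\sigma^2\nabla\log e^{-\eta V}$. This is a Doob transform. Given $x(0)$, the optimal path law therefore has a density with respect to the uncontrolled one that is proportional to
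\begin{equation}\label{eq:doob}
\exp\Big(-\eta\Big[\int_0^T\frac q2|x-X|^2dt+\frac C2|x(T)|^2-CM(x(T))\Big]\Big).
\end{equation}

\begin{lemma}\label{lem:law}
Given $x(0)=x_0$, the optimal terminal state has density proportional to
\begin{equation}\label{eq:terminal}
\exp\Big(-\frac{\eta A}2|z-\zeta|^2+\lambda M(z)\Big),\qquad A\zeta=Bx_0+q\int_0^T\psi_qX\,dt.
\end{equation}
The mean $\bar x(t)=\E x(t)$ of the optimal state satisfies
\begin{equation}\label{eq:mean}
\ddot{\bar x}-a^2\bar x=(q/\rho)(\bar x-X).
\end{equation}
\end{lemma}

\begin{proof}
By the formulas of Girsanov and It\^o, the uncontrolled law has density proportional to $\exp(\eta\rho[\frac a2|x(T)|^2-\frac{a^2}2\int|x|^2])$ with respect to the law of $x_0+\sigma W$. Write $z=x(T)$ and
\[
x=x^c+x^\circ,\qquad x^c(t)=x_0\psi_q(T-t)+z\psi_q(t).
\]
Then $\ddot x^c=\Delta^2x^c$, and $x^\circ$ vanishes at both ends. Under the law of $x_0+\sigma W$, the Cameron--Martin formula shows that $(z,x^\circ)$ has density proportional to $\exp(-\eta\rho[\frac12\int|\dot x^c|^2-\int\ddot x^c\cdot x^\circ])$ with respect to the product of Lebesgue measure and the law of a Brownian bridge of variance parameter $\sigma^2$.

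Multiply these two densities by \eqref{eq:doob}. The terms containing both $x^c$ and $x^\circ$ cancel, because $\ddot x^c=\Delta^2x^c$. Hence, given $x_0$, the variables $z$ and $x^\circ$ are independent under the optimal law. The factor depending on $z$ is \eqref{eq:terminal}, since
\[
\frac\rho2\int_0^T\big(|\dot x^c|^2+\Delta^2|x^c|^2\big)dt=\frac{\rho\Delta\coth\Delta T}2\big(|z|^2+|x_0|^2\big)-Bx_0\cdot z.
\]
The law of $x^\circ$ is the bridge law weighted by $\exp(-\eta\int[\frac12\rho\Delta^2|x^\circ|^2-qX\cdot x^\circ])$. It is Gaussian, and its mean solves $\rho(-\partial_t^2+\Delta^2)\E x^\circ=qX$. Adding $\E x^c$ gives \eqref{eq:mean}.
\end{proof}

\section{Properties of the map $G$}\label{sec:G}
Let $\mathcal S$ be the simplex of probability vectors in $\R^k$, and let $\bar y(v)=\sum_jv_jy_j$. Define
\[
\zeta_0=\frac{B_0X_0}{A_0},\qquad c_\infty=\frac C{A_0},\qquad \xi(w)=\zeta_0+c_\infty w\quad(w\in\R^d),
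\]
and let
\[
X_w(t)=X_0\psi_0(T-t)+\xi(w)\psi_0(t).
\]
The self-consistency map sends $v\in\mathcal S$ to the vector $G(v;q)$ of probabilities with which the destinations are chosen by an agent responding optimally to $X_{\bar y(v)}$. This is the map of \citet{salhab}. For $k=2$, its first component as a function of $v_1$ is the scalar map of \citet{lori}, whose function $R_2$ equals $c_\infty\psi_0$.

\subsection{A closed formula}
The social effect will enter only through
\[
\eps=(\eta A)^{-1/2},\qquad\beta=\frac BA,\qquad c=\frac C{A_0}-\frac CA=c_\infty-\lambda\eps^2.
\]
As $q$ grows, $\eps$ and $\beta$ decrease strictly to $0$, while $c$ increases strictly from $0$ to $c_\infty$. With $N$ a standard Gaussian vector in $\R^d$, put
\begin{equation}\label{eq:pL}
L(\zeta)=\frac1\lambda\log\E e^{\lambda M(\zeta+\eps N)},\qquad
p_j(\zeta)=e^{-\lambda L(\zeta)}\,\E\big[\mathbf 1_{\mathcal V_j}(\zeta+\eps N)e^{\lambda M(\zeta+\eps N)}\big].
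\end{equation}
The function $L$ is convex by H\"older's inequality, and $\nabla L=\bar y(p)$.

\begin{lemma}\label{lem:G}
Let $\Gamma(w)=\E\,p(\zeta_0+cw+\beta\tilde x)$ and $H(w)=\bar y(\Gamma(w))=\E\nabla L(\zeta_0+cw+\beta\tilde x)$. Then
\begin{equation}\label{eq:G}
G(v;q)=\Gamma(\bar y(v)).
\end{equation}
The equilibria are exactly the paths $X_w$ with $H(w)=w$. They correspond one-to-one to the fixed points of $G$, through $v=\Gamma(w)$ and $w=\bar y(v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, an equilibrium satisfies $\ddot X=a^2X$ and $X(0)=X_0$, so it equals $X_w$ for a unique $w\in\R^d$. For $X=X_w$,
\[
q\int_0^T\psi_qX\,dt=\rho\big[\dot\psi_qX-\psi_q\dot X\big]_0^T=(A-A_0)\xi(w)+(B_0-B)X_0.
\]
Thus $\zeta=\zeta_0+cw+\beta\tilde x$ in \eqref{eq:terminal}, which proves \eqref{eq:G}. Integration by parts shows that the density \eqref{eq:terminal} has mean $\zeta+\lambda\eps^2\nabla L(\zeta)$. Therefore
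\[
\bar x(T)-X_w(T)=\lambda\eps^2(H(w)-w).
\]
The difference $\bar x-X_w$ vanishes at $t=0$, and its second derivative is $\Delta^2$ times itself. It is therefore identically zero exactly when $H(w)=w$. The last statement follows from $G=\Gamma\circ\bar y$ and $H=\bar y\circ\Gamma$.
\end{proof}

\subsection{Regularity and multipliers}\label{sec:reg}
The expectations in \eqref{eq:pL} are Gaussian convolutions. Applying $\partial_\zeta^\alpha$ to them inserts $\eps^{-|\alpha|}$ times a polynomial in $N$, and $\partial_\eps$ acts as $\eps$ times the Laplacian in $\zeta$. Since $M$ is Lipschitz and $L\ge M$, we obtain
\begin{equation}\label{eq:bound}
\sup_\zeta|\partial_\zeta^\alpha p(\zeta)|\le K_\alpha\eps^{-|\alpha|}
\end{equation}
with $K_\alpha$ independent of $q$, and similar bounds for derivatives in $\eps$. By dominated convergence, $G$ is smooth in $v$, and all its $v$-derivatives are $C^1$ in $(v,q)$.

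The matrix $DH=c\,\E D^2L$ is symmetric and positive semidefinite. We call its eigenvalues at a fixed point the \emph{multipliers} of the equilibrium. Because $G=\Gamma\circ\bar y$ and $H=\bar y\circ\Gamma$, the nonzero multipliers are also the nonzero eigenvalues of $DG$ on the tangent space $\mathcal T=\{\hat v:\sum_j\hat v_j=0\}$. An equilibrium is \emph{stable} if all its multipliers are less than $1$, and \emph{unstable} if one of them exceeds $1$.

\section{The Symmetric Fixed Point and the Linearized Map}\label{sec:lin}
We call the game \emph{symmetric} if, for some $\ell>0$,
\begin{equation}\label{eq:S}
y_i\cdot y_j=\ell^2(\delta_{ij}-1/k),\qquad\text{and}\qquad \chi=\big(y_j\cdot x(0)/\ell\big)_{j=1}^k\ \text{is exchangeable}.
\end{equation}
The first condition places the destinations at the vertices of a regular simplex centered at the origin. The second holds whenever the initial law is invariant under the symmetries of that simplex. For $d=1$ and $k=2$, the conditions say that $y_2=-y_1$ and that $x(0)$ has an even law; then $\ell=\sqrt2\,|y_1|$.

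\subsection{The map in the symmetric game}
Let $N_1,\dots,N_k$ be independent standard normal variables. For $\kappa>0$ and $\theta\in\R^k$, define
\[
Y(\theta)=\E\exp\big(\kappa\max_j(\theta_j+N_j)\big),\qquad F(\theta)=\kappa^{-1}\log Y(\theta).
\]
Subscripts on $Y$ and $F$ denote partial derivatives in $\theta$. Adding a constant to every $\theta_j$ adds the same constant to $F$, so
\begin{equation}\label{eq:sum}
\sum_lF_l=1,\qquad\sum_lF_{il}=0,\qquad\sum_lF_{ijl}=0.
\end{equation}

Under \eqref{eq:S}, the vector $(y_j\cdot N/\ell)_j$ has the law of $(N_j-\bar N)_j$, where the average $\bar N$ of the $N_j$ is independent of these differences. The factor $\E e^{\kappa\bar N}$ cancels from the ratio defining $p$. Hence $p(\zeta)=\nabla F(\theta)$, with $\theta_j=y_j\cdot\zeta/(\eps\ell)$ and $\kappa=\lambda\eps\ell$. Moreover $y_j\cdot X_0=0$, because $\chi$ is exchangeable and its entries sum to zero. Writing $v^*=(1/k,\dots,1/k)$, formula \eqref{eq:G} becomes
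\begin{equation}\label{eq:Gsym}
G(v;q)=\E\nabla F\big(h(v-v^*)+\nu\chi\big),
\end{equation}
where
\begin{equation}\label{eq:par}
\kappa=C\ell\sqrt{\eta/A},\qquad \nu=B\sqrt{\eta/A},\qquad h=\frac{c\ell}\eps=\frac{\kappa_0^2-\kappa^2}\kappa,
\end{equation}
and $\kappa_0$ is the value of $\kappa$ at $q=0$. The map $G$ commutes with permutations, so the \emph{deadlock} $v^*$ is a fixed point.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $R=\varphi/\Phi$. Put
\[
\Pi(t)=\prod_j\Phi(t-\theta_j),\qquad R_j(t)=R(t-\theta_j),\qquad R_\Sigma=\sum_jR_j.
\]
Since $\Pi$ is the distribution function of $\max_j(\theta_j+N_j)$,
\[
Y=\int_\R e^{\kappa t}\,\Pi R_\Sigma\,dt=\kappa\int_\R e^{\kappa t}(1-\Pi)\,dt.
\]
Differentiating the second expression gives, for distinct indices $i_1,\dots,i_n$,
\begin{equation}\label{eq:signs}
Y_{i_1\cdots i_n}=(-1)^{n-1}\kappa\int_\R e^{\kappa t}\,\Pi R_{i_1}\cdots R_{i_n}\,dt.
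\end{equation}
Such alternating signs are familiar from random utility theory \citep{mcfadden}.

\subsection{Linearization around $v^*$}
Let $\langle\cdot\rangle$ denote the average over $t$ with density $e^{\kappa t}\Pi R_\Sigma/Y$. From \eqref{eq:signs}, $p_j=F_j=\langle R_j/R_\Sigma\rangle$, and
\begin{equation}\label{eq:Fij}
-F_{ij}=\frac1\kappa\Big(\frac{-Y_{ij}}Y+\frac{Y_iY_j}{Y^2}\Big)=\Big\langle\frac{R_iR_j}{R_\Sigma}\Big\rangle+\kappa p_ip_j\qquad(i\ne j).
\end{equation}
By \eqref{eq:sum}, $\tr D^2F=-\sum_{i\ne j}F_{ij}$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda(\kappa,\theta):=\frac{\tr D^2F(\theta)}\kappa=1-|p|^2+\frac{\langle Q\rangle}\kappa>0,\qquad Q=\frac{\sum_{i\ne j}R_iR_j}{R_\Sigma}.
\end{equation}
The matrix $\E D^2F(\nu\chi)$ commutes with permutations and annihilates $v^*$, so it acts on $\mathcal T$ as a scalar. Taking its trace, we find
\begin{equation}\label{eq:mu}
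DG(v^*;q)\big|_{\mathcal T}=\mu(q)\,\mathrm{Id},\qquad \mu(q)=\frac{\kappa_0^2-\kappa^2}{k-1}\,\E\Lambda(\kappa,\nu\chi).
\end{equation}
For $k=2$, the gain $\mu(q)$ is the quantity $G'(1/2;q)$ of \citet{lori}.

\section{The stability threshold and the emergence of asymmetric equilibria}\label{sec:stab}
We can now state the main theorem. Write $m_k=\E\max_{j\le k}N_j$.

\begin{theorem}\label{th:main}
Let the game be symmetric in the sense of \eqref{eq:S}, with any $k\ge2$. Then $\mu(0)=0$, $\mu'(q)>0$ for all $q>0$, and
\begin{equation}\label{eq:asym}
\mu(q)\sim\frac{m_k}{k-1}\,\frac{C\ell}{\sigma A_0}\Big(\frac{b^2q}r\Big)^{1/4}\qquad(q\to\infty).
\end{equation}
Hence $\mu(q_c)=1$ for exactly one $q_c>0$. The deadlock is stable for $q<q_c$ and unstable for $q>q_c$. For every $q>q_c$ there are at least $2^k-2$ other equilibria.
\end{theorem}

Since $m_2=1/\sqrt\pi$, the constant in \eqref{eq:asym} is $\sqrt{2/\pi}\,C|y_1|/(\sigma A_0)$ in the setting of \citet{lori}. In particular, the exponent in their lower bound is sharp.

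Both $\kappa$ and $\nu$ decrease with $q$. In view of \eqref{eq:mu}, we need to show that $\Lambda$ decreases in $\kappa$ and along rays in $\theta$. The next two subsections do this.

\subsection{Monotonicity in $\kappa$}
The quantity $s+R(s)$ is the mean of a normal variable with mean $s$ and unit variance, conditioned to be positive. It is therefore positive and increasing in $s$. As $(\log R)'(s)=-(s+R(s))$, the function $R$ is strictly decreasing and log-concave.

\begin{lemma}\label{lem:kappa}
$\partial_\kappa\Lambda(\kappa,\theta)<0$ for all $\kappa>0$ and $\theta\in\R^k$.
\end{lemma}

\begin{proof}
If $f(t)$ does not depend on $\kappa$, then $\partial_\kappa\langle f\rangle=\Cov(t,f)$, the covariance being taken under $\langle\cdot\rangle$. This is nonnegative for nondecreasing $f$ and nonpositive for nonincreasing $f$.

Put $\pi_j=R_j/R_\Sigma$. As a function of $R_1,\dots,R_k$, the quantity $Q=R_\Sigma-\sum_jR_j^2/R_\Sigma$ satisfies
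\[
\frac{\partial Q}{\partial R_i}=1-2\pi_i+\sum_j\pi_j^2\ge(1-\pi_i)^2\ge0.
\]
Each $R_i$ decreases in $t$, so $Q$ is nonincreasing in $t$ and $\partial_\kappa\langle Q\rangle\le0$. Since $\langle Q\rangle>0$, the last term of \eqref{eq:Lambda} has a negative $\kappa$-derivative.

Next, $\partial_\kappa|p|^2=2\Cov(t,f)$, where $f(t)=\sum_jp_j\pi_j(t)$ with the numbers $p_j$ held fixed. We have
\[
f'(t)=\sum_{i<j}\pi_i\pi_j\,(p_i-p_j)\big((\log R_i)'-(\log R_j)'\big).
\]
If $\theta_i\ge\theta_j$, then $R_i\ge R_j$ for all $t$, and so $p_i\ge p_j$. Log-concavity of $R$ also gives $(\log R_i)'\ge(\log R_j)'$. Every term of $f'$ is thus nonnegative, and $\partial_\kappa|p|^2\ge0$.
\end{proof}

\subsection{Monotonicity along rays}
\begin{lemma}\label{lem:ray}
$\theta\cdot\nabla_\theta\Lambda(\kappa,\theta)\le0$ for all $\kappa>0$ and $\theta\in\R^k$.
\end{lemma}

\begin{proof}
By the last identity in \eqref{eq:sum}, for $i\ne j$,
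\[
\theta\cdot\nabla F_{ij}=\frac{\theta_i-\theta_j}2(\partial_i-\partial_j)F_{ij}+\sum_{l\ne i,j}\Big(\theta_l-\frac{\theta_i+\theta_j}2\Big)F_{ijl}.
\]
Sum over $i<j$. For each set of three distinct indices, the three coefficients of $F_{ijl}$ add up to zero. Since $\kappa\Lambda=-2\sum_{i<j}F_{ij}$, this leaves
\begin{equation}\label{eq:ray}
\kappa\,\theta\cdot\nabla\Lambda=\sum_{i<j}(\theta_i-\theta_j)(\partial_i-\partial_j)(-F_{ij}).
\end{equation}

Fix $i<j$, write $\theta_i=s+\delta$ and $\theta_j=s-\delta$, and vary only $\delta$. The corresponding term of \eqref{eq:ray} is $2\delta\,\partial_\delta(-F_{ij})$. By \eqref{eq:Fij}, it is enough to show that the positive functions $1/Y$, $-Y_{ij}$ and $Y_iY_j$ are nonincreasing in $|\delta|$.

The function $Y$ is convex and even in $\delta$, which settles $1/Y$. By \eqref{eq:signs} and the identity $\varphi(t-s-\delta)\varphi(t-s+\delta)=e^{-\delta^2}\varphi(t-s)^2$, the function $-Y_{ij}$ is a constant multiple of $e^{-\delta^2}$. Finally,
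\[
Y_i=\kappa\int_\R e^{\kappa t}\varphi(t-\theta_i)\prod_{l\ne i}\Phi(t-\theta_l)\,dt
\]
has an integrand that is jointly log-concave in $(t,\theta)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $Y_i$ and $Y_j$ are log-concave in $\theta$. Their product is log-concave and even in $\delta$, and hence nonincreasing in $|\delta|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Formula \eqref{eq:mu} gives $\mu(0)=0$. By \eqref{eq:par}, $\kappa'<0$ and $\nu'<0$. The two lemmas then give
\[
\frac d{dq}\Lambda(\kappa,\nu\chi)=\kappa'\,\partial_\kappa\Lambda+\frac{\nu'}\nu\,(\theta\cdot\nabla\Lambda)\big|_{\theta=\nu\chi}>0.
\]
The factor $\kappa_0^2-\kappa^2$ is positive for $q>0$ and has a positive derivative. Hence $\mu'>0$.

As $q\to\infty$, both $\kappa$ and $\nu$ tend to $0$. By \eqref{eq:Lambda},
\[
\kappa\Lambda(\kappa,\nu\chi)\longrightarrow k(k-1)\int_\R\varphi^2\Phi^{k-2}dt=k\int_\R t\,\varphi\,\Phi^{k-1}dt=m_k
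\]
for each value of $\chi$. Lemma~\ref{lem:ray} bounds the left side by $\kappa\Lambda(\kappa,0)$, which is bounded, so the expectations converge too. Thus $\mu\sim m_kh/(k-1)$. Since $h\sim C\ell\sqrt{\eta A}/A_0$ and $\eta A\sim\Delta/\sigma^2$, we obtain \eqref{eq:asym}.

Now let $q>q_c$, and let $I$ be a nonempty proper subset of $\{1,\dots,k\}$. The vectors in $\mathcal S$ that are constant on $I$ and on its complement form a segment, which $G$ maps into itself. Parametrize it by $t=\sum_{j\in I}v_j\in[0,1]$. The restricted map fixes $t=|I|/k$, where its slope is $\mu>1$. Its value at $t=1$ is less than $1$, because every component of $G$ is positive. It therefore has a fixed point in $(|I|/k,1)$. The largest coordinates of that fixed point are exactly those in $I$, so the $2^k-2$ choices of $I$ give distinct equilibria.
\end{proof}

\subsection{Two destinations: the pitchfork and its unfolding}\label{sec:two}
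In this subsection $d=1$ and $k=2$. The destinations are $y_1=y_0-y$ and $y_2=y_0+y$, with $y>0$ and $y_0$ arbitrary, and $X_0$ is also arbitrary. We assume that $\tilde x$ is \emph{symmetric unimodal}, meaning that its law is a mixture of uniform laws on intervals $[-l,l]$ with $l\ge0$. This covers centered Gaussians, the point mass at $0$, and every even density that is nonincreasing on $(0,\infty)$.

Let $\mu$ and $q_c$ be the gain and the threshold of the symmetric game with destinations $\pm y$ and initial state $\tilde x$. We describe an equilibrium by its margin $m=v_2-v_1$. The asymmetry of the game enters through the single number
\[
\omega=\frac{B_0}{A_0}\big(X_0-e^{-aT}y_0\big).
\]

\begin{theorem}\label{th:two}
Under these assumptions, the following statements hold.
\begin{enumerate}
\item[(i)] For $0\le q\le q_c$ there is exactly one equilibrium, whatever the value of $\omega$.
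\item[(ii)] There is a continuous, strictly increasing function $\omega_c$ on $[q_c,\infty)$, with $\omega_c(q_c)=0$ and limit $Cy/A_0$, such that for $q>q_c$ there are exactly three equilibria if $|\omega|<\omega_c(q)$, exactly two if $|\omega|=\omega_c(q)$, and exactly one if $|\omega|>\omega_c(q)$. When there are three, the outer two are stable and the middle one is unstable.
\item[(iii)] If $\omega=0$ and $q>q_c$, the margins are $0$ and $\pm m^*(q)$, where $m^*$ is strictly increasing and tends to $1$.
\item[(iv)] As $q\downarrow q_c$, we have $m^*(q)\sim K_1(q-q_c)^{1/2}$ and $\omega_c(q)\sim K_2(q-q_c)^{3/2}$, with $K_1,K_2>0$.
\end{enumerate}
\end{theorem}

We first write $G$ in terms of the margin. Here $M(z)=y_0z+y|z-y_0|+\text{const}$. The linear term shifts the mean of the Gaussian in \eqref{eq:pL} by $\lambda\eps^2y_0$. Integrating over the two half-lines gives $p_2(\zeta)-p_1(\zeta)=g(\zeta+\lambda\eps^2y_0-y_0)$, where
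\begin{equation}\label{eq:g}
g=\frac{g_+-g_-}{g_++g_-},\qquad g_\pm(\zeta)=e^{\pm\lambda y\zeta}\,\Phi(\lambda y\eps\pm\zeta/\eps).
\end{equation}
Using $c+\lambda\eps^2=c_\infty$ and $A_0-C=B_0e^{-aT}$, we find that \eqref{eq:G} is the map
\begin{equation}\label{eq:m}
m\longmapsto S(cym+\omega;q),\qquad S(s;q)=\E\,g(s+\beta\tilde x).
\end{equation}
In particular, $\mu=cy\,S'(0)$, where primes on $S$ denote derivatives in $s$.

\begin{lemma}\label{lem:S}
The function $S(\cdot\,;q)$ is odd, with $|S|<1$ and $S'>0$. It satisfies $S''<0$ on $(0,\infty)$ and $S'''(0)<0$. For each $s>0$, $S(s;q)$ increases strictly with $q$ and tends to $1$.
\end{lemma}

\begin{proof}
Clearly $g$ is odd and $|g|<1$. Let $Z=g_++g_-$ and $n(\zeta)=\eps^{-1}\varphi(\lambda y\eps)e^{-\zeta^2/(2\eps^2)}$. Then $g_\pm'=\pm(\lambda yg_\pm+n)$ and $Z'=\lambda ygZ$. Consequently
\[
g'=\lambda y(1-g^2)+\frac{2n}Z>0,\qquad
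g''=-2\lambda y\,gg'-\frac{2n}Z\Big(\frac\zeta{\eps^2}+\lambda yg\Big).
\]
It follows that $g''<0$ on $(0,\infty)$ and that $g'''(0)<0$.

Let $f$ be odd, bounded, continuous and positive on $(0,\infty)$. For $s,l>0$, its integral over $[s-l,s+l]$ equals its integral over $[|s-l|,s+l]$, which is positive. By the unimodality assumption,
\begin{equation}\label{eq:avg}
\E f(s+\beta\tilde x)>0\qquad(s>0,\ \beta>0).
\end{equation}
Taking $f=-g''$ gives $S''<0$ on $(0,\infty)$. The average of $g'''$ over $[-l,l]$ is $g''(l)/l<0$, which together with $g'''(0)<0$ gives $S'''(0)<0$.

It remains to vary $q$. For $\zeta>0$,
\[
\partial_\eps\log\frac{g_+}{g_-}=\Big(\lambda y-\frac\zeta{\eps^2}\Big)R\Big(\lambda y\eps+\frac\zeta\eps\Big)-\Big(\lambda y+\frac\zeta{\eps^2}\Big)R\Big(\lambda y\eps-\frac\zeta\eps\Big)<0,
\]
because $R$ is positive and decreasing. Applying \eqref{eq:avg} to the difference of the functions $g$ for two values of $\eps$, we see that $S(s)$ increases strictly when $\eps$ decreases with $\beta$ fixed. Next, $g(s+l)+g(s-l)$ is nonincreasing in $l\ge0$, since $g'$ is even and decreasing on $(0,\infty)$. So $S(s)$ does not decrease when $\beta$ decreases with $\eps$ fixed. Both $\eps$ and $\beta$ decrease with $q$, which proves the monotonicity. As $q\to\infty$, we have $\beta\to0$ and $g(\zeta)\to1$ for each $\zeta>0$. Since $g$ is increasing, $S(s;q)\to1$.
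\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
By \eqref{eq:m}, the substitution $s=cym+\omega$, $m=S(s)$ identifies the equilibria with the solutions of
\[
\Psi(s):=s-cy\,S(s;q)=\omega.
\]
The multiplier of such a solution is $1-\Psi'(s)$. The function $\Psi$ is odd and tends to $+\infty$ as $s\to\infty$, and $\Psi'(0)=1-\mu$. For $q>0$, Lemma~\ref{lem:S} shows that $\Psi'$ is strictly increasing in $|s|$. For $q=0$ we have $\Psi(s)=s$.

If $q\le q_c$, then $\Psi$ is strictly increasing, which proves (i). If $q>q_c$, there is an $s_c>0$ such that $\Psi'<0$ for $|s|<s_c$ and $\Psi'>0$ for $|s|>s_c$. The count and the stability statements in (ii) follow, with
\[
\omega_c(q)=-\Psi(s_c)=\max_{s\ge0}\big(cy\,S(s;q)-s\big).
\]
This maximum is continuous in $q$ and vanishes at $q_c$. It is strictly increasing for $q\ge q_c$, because $c$ and $S$ increase strictly with $q$. Its limit is $c_\infty y$, because $S<1$ and $S(s;q)\to1$ for every $s>0$.

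For $\omega=0$ and $m>0$, the inequality $S(cym;q)>m$ holds exactly when $m<m^*(q)$. Its left side increases strictly with $q$ and tends to $1$. This proves (iii).

Finally, uniformly for $q$ near $q_c$,
\[
\Psi(s)=(1-\mu)s+\alpha s^3+O(s^5),\qquad\alpha=-cy\,S'''(0)/6>0,
\]
and the expansion may be differentiated in $s$. The positive zero $s^*=cym^*$ of $\Psi$ is bounded. It tends to $0$ as $q\downarrow q_c$, because $\Psi$ has no positive zero at $q_c$. The same holds for $s_c<s^*$. Hence
\[
(s^*)^2\sim\frac{\mu-1}\alpha,\qquad s_c^2\sim\frac{\mu-1}{3\alpha},\qquad\omega_c\sim\frac23(\mu-1)s_c.
\]
Theorem~\ref{th:main} gives $\mu'(q_c)>0$. So (iv) holds with $K_1=(\mu'/\alpha)^{1/2}/(cy)$ and $K_2=2(\mu')^{3/2}/\sqrt{27\alpha}$, evaluated at $q_c$.
\end{proof}

\begin{remark}
The threshold is the root of $cy\,\E g'(\beta\tilde x)=1$. For the example of \citet{lori}, with $(a,b,r,C,\sigma,T,y)=(0.1,0.2,5,500,1.5,2,10)$ and standard Gaussian $\tilde x$, a quadrature gives $q_c\approx13.7$. Their computed value is $13.78$. No proof relies on this evaluation.
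\end{remark}

\begin{remark}
Unimodality cannot be dropped from Theorem~\ref{th:two}, much as in the random-field Ising model \citep{aharony}. Take $\omega=0$, fix a large $q$, and let $\tilde x=\pm cy/(4\beta)$ with equal probabilities. Concavity of $g$ gives
\[
\mu=cy\,g'(cy/4)\le8\big[g(cy/4)-g(cy/8)\big]<1,
\]
while $S(cy/2)\ge g(cy/4)>1/2$. So $S(cym)-m$ is negative for small $m>0$, positive at $m=1/2$, and negative at $m=1$. There are at least five equilibria, although the deadlock is stable.
\end{remark}

\subsection{Three or more destinations: a discontinuous transition}
We return to the symmetric game, with no unimodality assumption. For $q>0$ and $\hat v=v-v^*\in\mathcal T$, define
\[
\mathcal P(v)=\tfrac12|\hat v|^2-h^{-1}\,\E\big[F(h\hat v+\nu\chi)-F(\nu\chi)\big].
\]
By \eqref{eq:Gsym}, the gradient of $\mathcal P$ along $\mathcal T$ is $v-G(v)$. Since $F$ is Lipschitz, $\mathcal P$ is coercive, and its minimizers are fixed points of $G$. Bounding the convex function $F$ below by its tangent plane gives
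\begin{equation}\label{eq:descent}
\mathcal P(G(v))\le\mathcal P(v)-\tfrac12|G(v)-v|^2.
\end{equation}
This is a finite-dimensional counterpart of the use of a potential in learning for MFGs \citep{cardaliaguet}.

\begin{theorem}\label{th:three}
Let the game be symmetric in the sense of \eqref{eq:S}, with $k\ge3$. There is a $\delta>0$ such that the following hold whenever $|q-q_c|<\delta$.
\begin{enumerate}
\item[(i)] Every fixed point with $0<|v-v^*|<\delta$ is unstable.
\item[(ii)] The function $\mathcal P$ has at least $k$ global minimizers. Each is an equilibrium with $|v-v^*|\ge\delta$ and with no multiplier above $1$. Iterates of $G$ that start near one of them stay a positive distance away from $v^*$.
\end{enumerate}
In particular, for $q_c-\delta<q<q_c$ the stable deadlock coexists with asymmetric equilibria.
\end{theorem}

That a quadratic term in an equivariant map makes the bifurcating branches unstable goes back to \citet{ihrig}. The point here is that this term is nonzero for all parameters and all exchangeable initial laws.

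\begin{proof}
\textbf{Step 1: The cubic term of $\mathcal P$.}
By \eqref{eq:signs},
\[
\kappa F_{123}=\frac{Y_{123}}Y-\frac{Y_{12}Y_3+Y_{13}Y_2+Y_{23}Y_1}{Y^2}+\frac{2Y_1Y_2Y_3}{Y^3}>0.
\]
Write $f_{ijl}=\E F_{ijl}(\nu\chi)$. Exchangeability and \eqref{eq:sum} give $f_{112}=-(k-2)f_{123}/2$ and $f_{111}=(k-1)(k-2)f_{123}/2$. For $\hat v\in\mathcal T$ it follows that
\[
\sum_{i,j,l}f_{ijl}\hat v_i\hat v_j\hat v_l=(f_{111}-3f_{112}+2f_{123})\sum_j\hat v_j^3=\frac{k^2}2f_{123}\sum_j\hat v_j^3.
\]
Thus, with $\tau=h^2k^2f_{123}/4>0$,
\begin{equation}\label{eq:cubic}
\mathcal P(v)=\frac{1-\mu}2|\hat v|^2-\frac\tau3\sum_j\hat v_j^3+O(|\hat v|^4).
\end{equation}
By Section~\ref{sec:reg}, this expansion may be differentiated, uniformly for $q$ near $q_c$.

\textbf{Step 2: Proof of (i).}
Let $v\ne v^*$ be a fixed point, and put $n=\hat v/|\hat v|$ and $s_3=\sum_jn_j^3$. The radial derivative of $\mathcal P$ vanishes at $v$, so $1-\mu=\tau|\hat v|s_3+O(|\hat v|^2)$. Let $P$ be the orthogonal projection onto $\mathcal T$. On $\mathcal T$ we then have
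\[
DG(v)-\mathrm{Id}=\tau|\hat v|\,\mathcal B(n)+O(|\hat v|^2),\qquad\mathcal B(n)=2P\diag(n)-s_3\,\mathrm{Id}.
\]
The operator $\mathcal B(n)$ is symmetric on $\mathcal T$, with $n\cdot\mathcal B(n)n=s_3$ and $\tr\mathcal B(n)=-(k-1)s_3$.

Suppose that $\mathcal B(n)$ has no positive eigenvalue. Then both of these numbers are nonpositive, so $s_3=0$ and $\mathcal B(n)=0$. Testing on differences $e_i-e_j$ of coordinate vectors gives $n_i+n_j=0$ for all $i\ne j$. For $k\ge3$ this forces $n=0$, a contradiction. By compactness, the largest eigenvalue of $\mathcal B(n)$ has a positive lower bound over all unit vectors $n\in\mathcal T$. This proves (i).

\textbf{Step 3: Proof of (ii).}
For $\hat v=t(e_1-v^*)$ we have $\sum_j\hat v_j^3=t^3(k-1)(k-2)/k^2$. By \eqref{eq:cubic}, $\mathcal P$ takes negative values at $q=q_c$, and hence also for nearby $q$. Decreasing $\delta$ if necessary, we conclude that no global minimizer equals $v^*$.

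At a minimizer the Hessian $\mathrm{Id}-DG$ is positive semidefinite, so no multiplier exceeds $1$. Part (i) then gives $|v-v^*|\ge\delta$. Permuting the coordinates of a nonconstant vector produces at least $k$ distinct minimizers. Finally, iterates that start where $\mathcal P<0$ remain bounded away from $v^*$, by \eqref{eq:descent} and $\mathcal P(v^*)=0$.
\end{proof}

\section{All equilibria under a strong social effect}\label{sec:large}
We now drop every symmetry assumption. For $z\in\R^d$, let $I(z)$ be the set of indices of the destinations nearest to $z$, and let
\[
\mathcal D(z)=\conv\{y_j:j\in I(z)\}.
\]
We call $\bar w\in\R^d$ a \emph{limit equilibrium} if $\bar w\in\mathcal D(\xi(\bar w))$. It is \emph{regular} if it lies in the relative interior of that polytope, and its \emph{index} is the dimension of the polytope. Index zero means that only one destination is nearest. These notions depend on the initial law only through $X_0$.

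\begin{theorem}\label{th:large}
Let $y_1,\dots,y_k\in\R^d$ be any distinct destinations, and let $x(0)$ have any law with finite second moment.
\begin{enumerate}
\item[(i)] There are at most $2^k-1$ limit equilibria. All of them are regular if $X_0$ lies outside a certain finite union of hyperplanes.
\item[(ii)] Suppose that all limit equilibria are regular. For large $q$, the fixed points of $H$ consist of exactly one point $w(q)=\bar w+O(q^{-1/4})$ for each limit equilibrium $\bar w$. If $\bar w$ has index $n$, then $n$ multipliers of $w(q)$ are asymptotic to positive multiples of $q^{1/4}$. The remaining multipliers, and the shares of the destinations outside $I(\xi(\bar w))$, are $O(e^{-K\sqrt q})$ for some $K>0$.
\item[(iii)] In the symmetric game \eqref{eq:S}, for large $q$ there are exactly $2^k-1$ equilibria, and exactly $k$ of them are stable.
\end{enumerate}
\end{theorem}

Under the hypothesis of (ii), an equilibrium at large $q$ is therefore stable exactly when all but an exponentially small share of the agents choose the same destination.

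\begin{proof}
\textbf{Step 1: Proof of (i).}
For a nonempty set $I$ of indices, let $E_I$ be the span of the vectors $y_i-y_j$ with $i,j\in I$. Suppose that $\bar w$ and $\bar w'$ are limit equilibria with the same set $I$ of nearest destinations. Then $\bar w-\bar w'\in E_I$. Both $\xi(\bar w)$ and $\xi(\bar w')$ are equidistant from these destinations, so $c_\infty(\bar w-\bar w')\perp E_I$. Hence $\bar w=\bar w'$, which gives the bound.

If $\bar w$ is not regular, it lies in a proper face of $\conv\{y_j:j\in I\}$, of dimension at most $\dim E_I-1$. The point $\xi(\bar w)$ lies in the set of points equidistant from these destinations, an affine space of dimension $d-\dim E_I$. So $B_0X_0/A_0=\xi(\bar w)-c_\infty\bar w$ belongs to one of finitely many affine spaces of dimension at most $d-1$.

\textbf{Step 2: Localization.}
Call a quantity \emph{negligible} if it is $O(e^{-K/\eps^2})$ for some $K>0$. Since $\eps^{-2}\sim\Delta/\sigma^2$ has order $\sqrt q$ and $\beta=O(e^{-\Delta T})$, the parameter $\beta$ is negligible. By \eqref{eq:bound}, deleting the term $\beta\tilde x$ changes $\Gamma$, $H$ and $DH$ by uniformly negligible amounts.

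Fix any $\bar w\in\R^d$, and put $\bar z=\xi(\bar w)$ and $I=I(\bar z)$. Define $M^I$ and $L^I$ like $M$ and $L$, but with the maximum restricted to $j\in I$. Choose $\delta>0$ such that $I(z)\subset I$ for $|z-\bar z|\le2\delta$, and let $|\zeta-\bar z|\le\delta$.

The Gaussian integrals that represent $e^{\lambda L}$ and $e^{\lambda L^I}$, and their derivatives, have integrands that differ only on $\{|N|>\delta/\eps\}$. For $j\notin I$, the integrand defining $p_j$ is supported on the same event. Also $L\ge L^I\ge M^I$. Hence $p_j$ for $j\notin I$, and the first two derivatives of $L-L^I$, are negligible. For $w$ in a fixed neighborhood of $\bar w$ and large $q$, we conclude that
\begin{equation}\label{eq:loc}
H(w)=\nabla L^I(\zeta_0+cw)+\mathcal R(w),
\end{equation}
where $\mathcal R$, $D\mathcal R$ and the shares $\Gamma_j(w)$ with $j\notin I$ are uniformly negligible.

The fixed points of $H$ lie in the compact convex hull of the destinations, and $\nabla L^I$ takes values in $\mathcal D(\bar z)$. So \eqref{eq:loc} shows that every accumulation point of fixed points, as $q\to\infty$, is a limit equilibrium.

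\textbf{Step 3: The rescaled equation.}
Let $\bar w$ be a regular limit equilibrium of index $n$, and write $E=E_I$. Then
\[
M^I(z)=M(\bar z)+\bar w\cdot(z-\bar z)+\mathfrak m(z-\bar z),\qquad\mathfrak m(z)=\max_{j\in I}(y_j-\bar w)\cdot z.
\]
The function $\mathfrak m$ is convex and positively homogeneous, and it depends only on the projection of $z$ onto $E$. By regularity it is positive on $E\setminus\{0\}$. For $\theta\in E$, set
\[
\mathcal F_\eps(\theta)=\frac1{\lambda\eps}\log\E e^{\lambda\eps\,\mathfrak m(\theta+N)},\qquad\mathcal F_0(\theta)=\E\,\mathfrak m(\theta+N).
\]
These functions are convex. Letting derivatives fall on the Gaussian kernel and using dominated convergence, we see that $\mathcal F_\eps\to\mathcal F_0$ in $C^2$ on compact sets.

The limit is coercive, since $\mathcal F_0\ge\mathfrak m$. Its Hessian is positive definite. Indeed, if it vanished in a direction $e\in E\setminus\{0\}$, the nonnegative measure $\partial_e^2\mathfrak m$ would integrate a Gaussian density to zero. Then $\mathfrak m$ would be affine along lines parallel to $e$, contradicting $\mathfrak m(\pm e)>0=\mathfrak m(0)$. So $\nabla\mathcal F_0$ has a unique zero $\bar\theta$, and this zero is nondegenerate.

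Write $w=\bar w+(\eps/c)\theta+w^\perp$, with $\theta\in E$ and $w^\perp\perp E$. The linear term of $M^I$ shifts the mean of the Gaussian by $\lambda\eps^2\bar w$, and
\[
\zeta_0+cw+\lambda\eps^2\bar w-\bar z=c(w-\bar w).
\]
Therefore $\nabla L^I(\zeta_0+cw)=\bar w+\nabla\mathcal F_\eps(\theta)$. By \eqref{eq:loc}, the equation $H(w)=w$ reads
\begin{equation}\label{eq:resc}
\nabla\mathcal F_\eps(\theta)-(\eps/c)\theta-w^\perp+\mathcal R(w)=0.
\end{equation}
Near $(\theta,w^\perp)=(\bar\theta,0)$, the left side converges in $C^1$ to $\nabla\mathcal F_0(\theta)-w^\perp$, which has a nondegenerate zero at that point. Hence, for large $q$, equation \eqref{eq:resc} has exactly one solution in a fixed small neighborhood of $(\bar\theta,0)$. This solution tends to $(\bar\theta,0)$ and has negligible $w^\perp$, so $w(q)=\bar w+O(\eps)$.

\textbf{Step 4: Proof of (ii).}
Consider any sequence of fixed points that tends to $\bar w$ as $q\to\infty$. Along it, $w^\perp\to0$ and $(\eps/c)\theta\to0$, so \eqref{eq:resc} gives $\nabla\mathcal F_\eps(\theta)\to0$.

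On any given sphere centered at $\bar\theta$, the outward derivative of $\mathcal F_\eps$ has a positive lower bound for small $\eps$. By convexity the same bound holds outside the sphere. It follows that $\theta\to\bar\theta$, so the sequence eventually coincides with $w(q)$. Together with Step 2, this shows that there are no other fixed points for large $q$.

Up to a negligible error, the symmetric matrix $DH(w(q))$ equals $(c/\eps)D^2\mathcal F_\eps(\theta)$ on $E$ and zero on $E^\perp$. Since $D^2\mathcal F_\eps(\theta)\to D^2\mathcal F_0(\bar\theta)$, which is positive definite, the claims about the multipliers follow. The bound on the shares was obtained in Step 2.

\textbf{Step 5: Proof of (iii).}
Under \eqref{eq:S}, the destinations are affinely independent and have equal norms, and
\[
y_j\cdot\xi(\bar y(v))=c_\infty\ell^2(v_j-1/k).
\]
The nearest destinations are thus those with the largest $v_j$. It follows that $\bar y(v)$ is a limit equilibrium exactly when $v$ is uniform on a nonempty set $I$. Each of these $2^k-1$ points is regular and has index $|I|-1$, so (ii) applies.
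\end{proof}

\section{Conclusions and Discussion}
For identical agents with scalar coefficients, the self-consistency map of the min-LQG game is an explicit Gaussian integral. In every symmetric game this yields a single threshold for the loss of stability of the deadlock. What happens at that threshold depends on the number of alternatives. With two destinations on the line and a symmetric unimodal initial law, consensus grows continuously from deadlock, and Theorem~\ref{th:two} accounts for every equilibrium. With three or more symmetric destinations, no small stable branch exists near the threshold, and asymmetric equilibria at a finite distance appear before the deadlock loses stability.

Some questions remain. For $k\ge3$ we have an exact count only at large $q$, and we have not located the value of $q$ at which asymmetric equilibria first appear. Our monotonicity argument uses the fact that $A$ and $B$ are scalars, so it does not cover matrix coefficients or heterogeneous agents. Finally, all stability statements concern iteration of $G$. We have not addressed temporal stability of the forward--backward system, or which equilibrium a large finite population selects.

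\end{document}
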